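\documentclass[a4paper,10pt]{scrartcl}

\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Smat}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gw}{\Gamma^{\mathrm w}}
\newcommand{\Gs}{\Gamma^{\mathrm s}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\ld}{ld}

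\title{\bfseries Sharp Convergence Thresholds for Kleinmichel's Rank-One Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinmichel's scaled rank-one update preserves positive definiteness whenever the BFGS update does.
We ask whether it also shares the global convergence of BFGS under a Wolfe line search, and find that the answer depends on the dimension $n$.
Let the scaling factor be a fixed fraction $\theta$ of its upper limit.
For the strong Wolfe conditions we determine the exact threshold for $\theta$, which behaves like $2\ln n/n$.
Below it, the method has an $O(1/k)$ rate on smooth convex problems and a linear rate on strongly convex ones, and it cannot converge to a nonstationary point of any $C^1$ function.
Above it, every nonstationary point with positive definite Hessian, of every $C^2$ function, is the limit of some run.
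For the recently used value $\theta=1/2$ and standard Wolfe constants, the method is globally convergent on smooth convex problems if and only if $n\le4$; for $n\ge5$ it can fail even on $\frac12\|x\|^2$.
We also find the exact threshold for the self-correcting property of the update under arbitrary secant pairs.

\medskip
{\small 65K05, 90C25, 90C53.}
\end{abstract}

\section{Introduction}

This paper is concerned with the unconstrained problem
\begin{equation}\tag{P}\label{problem}
\minimize_{x\in\R^n}~f(x)
\end{equation}
and with quasi-Newton methods that take steps $d^k=x^{k+1}-x^k=-\alpha_kB_k^{-1}g^k$, where $g^k\coloneqq\nabla f(x^k)$.
The stepsize $\alpha_k>0$ satisfies the \emph{weak Wolfe conditions} if
\begin{equation}\label{eq:wolfe}
f(x^{k+1})\le f(x^k)+c_1\ip{g^k}{d^k}
\qquad\text{and}\qquad
r_k\coloneqq\frac{\ip{g^{k+1}}{d^k}}{\ip{g^k}{d^k}}\le c_2,
\end{equation}
and the \emph{strong Wolfe conditions} if also $r_k\ge-c_2$.
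We work in the following setting throughout.

\begin{assumption}\label{ass:general}
The data of \eqref{problem} and \eqref{eq:wolfe} have these properties:
\begin{enumerate}[(a)]
\item $n\ge2$, and $f\colon\R^n\to\R$ is continuously differentiable.
\item $0<c_1<\frac12$ and $c_1<c_2<1$.
\end{enumerate}
\end{assumption}

Given a positive definite matrix $B$, a pair $(d,y)$ with $\ip yd>0$, and a parameter $\theta\in(0,1)$, the update of Kleinmichel \cite{kleinmichel1} is
\begin{equation}\label{eq:update}
\U_\theta(B,d,y)\coloneqq\gamma B+\frac{(y-\gamma Bd)(y-\gamma Bd)^\top}{\ip{y-\gamma Bd}{d}},
\qquad
\gamma\coloneqq\theta\,\frac{\ip yd}{\ip d{Bd}}.
\end{equation}
This is the symmetric rank-one (SR1) update of $\gamma B$.
Its denominator equals $(1-\theta)\ip yd$, so the new matrix is positive definite after every Wolfe step.
Vom Dahl, De Marchi \& Kanzow \cite{source} recently revived the formula.
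They derived a compact representation, used the limited-memory version with $\theta=\frac12$ in a regularized proximal method, and suggested that the update deserves further study.

The convergence theory in \cite{source} assumes bounded matrices and does not depend on which update produces them.
For BFGS no such assumption is needed: by Powell's theorem \cite{powell76}, the update and the line search alone force convergence on convex problems.
Since \eqref{eq:update} can replace BFGS without any safeguard, it is natural to ask whether Powell's theorem survives the replacement.
We show that for $\theta=\frac12$ it does in up to four variables, and in no higher dimension.

\subsection{Related work}

Byrd, Nocedal \& Yuan \cite{bny} extended Powell's theorem to the convex Broyden class, with the exception of DFP.
Byrd \& Nocedal \cite{bn} isolated the underlying self-correcting property of BFGS, which holds for arbitrary secant pairs with bounded curvature.
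Explicit global rates for BFGS with a Wolfe search were given by Jin, Jiang \& Mokhtari \cite{jjm}.

Multiplying the matrix by a scalar before each update goes back to Oren \& Luenberger \cite{oren}.
Nocedal \& Yuan \cite{ny} proved global convergence of self-scaling BFGS on convex functions, and Al-Baali \cite{albaali} treated a restricted class of self-scaling Broyden methods.
Formula \eqref{eq:update} is the self-scaling Broyden update with parameter $1/(1-\theta)>1$, so it lies beyond DFP.
Kleinmichel \cite{kleinmichel2} analyzed restarted variants, and Spellucci \cite{spellucci} compared the formula with another modified rank-one update.
Optimally conditioned scalings of SR1 were studied by Osborne \& Sun \cite{os} and Wolkowicz \cite{wolkowicz}.
We know of no earlier convergence theorem or counterexample for \eqref{eq:update} under a Wolfe search without restarts or assumptions on the matrices.

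On the negative side, the smooth counterexamples for BFGS by Dai \cite{dai} and Diao \cite{diao} are nonconvex.
Closest to our work is the recent result of Liu, Wang, Wen, Yuan \& Zhang \cite{dfp}, who showed that DFP with strong Wolfe steps can fail on a strongly convex function in every dimension $n\ge2$.
Their objective is built around a prescribed trajectory of infinite length.
Both features reflect limits on how DFP can fail.
On strongly convex quadratics, the matrices of the convex Broyden class remain uniformly well conditioned \cite{fletcher}, and on strongly convex functions DFP converges whenever its steps are summable \cite{yuan}.
The failure found below occurs on every strongly convex quadratic, with geometrically decreasing steps.

\subsection{Contributions}

We define two thresholds
\[
\bar\theta_n=1-(n-1)\,n^{-n/(n-1)}\le\theta_n(c_2),
\]
the second by a scalar equation (Definition~\ref{def:thresholds}), and prove the following.
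\begin{itemize}
\item If $\theta<\theta_n(c_2)$, the method with strong Wolfe steps converges on smooth convex problems, with the same order of complexity as gradient descent for fixed $n$.
It cannot converge to a nonstationary point even if $f$ is nonconvex.
For $\theta<\bar\theta_n$, weak Wolfe steps suffice (Theorem~\ref{thm:convergence}).
\item If $\theta>\theta_n(c_2)$, every nonstationary point of a $C^2$ function at which the Hessian is positive definite is the limit of a run with strong Wolfe steps (Theorem~\ref{thm:failure}).
\item For arbitrary secant pairs with bounded curvature, a positive fraction of the matrices is uniformly bounded if $\theta<\bar\theta_n$.
If $\theta>\bar\theta_n$, the matrices can diverge geometrically although $y^k=d^k$ for all $k$ (Theorem~\ref{thm:matrices}).
\end{itemize}
For $\theta=\frac12$ and $c_2\ge\frac12$, convergence is thus lost exactly between $n=4$ and $n=5$.
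With the optimally conditioned choice of $\theta$ at every iteration and $c_2=0.9$, the method can fail already for $n=3$.
We do not decide the cases in which $\theta$ equals a threshold.

\subsection{Organization}

Section~\ref{sec:prelims} analyzes a single update and introduces the thresholds.
Convergence below the threshold is proved in Section~\ref{sec:convergence}, and failure above it in Section~\ref{sec:failure}.
Section~\ref{sec:matrices} treats arbitrary secant pairs, Section~\ref{sec:special} evaluates the results for particular parameters, and Section~\ref{sec:final} lists open questions.
Two perturbation arguments are deferred to Appendix~\ref{sec:omitted}.

\subsection{Notation}

We write $\Smat^n$ and $\Smat^n_{++}$ for the symmetric and the symmetric positive definite $n\times n$ matrices.
Norms are Euclidean or spectral, $\|x\|_B^2\coloneqq\ip x{Bx}$, and $\cond B\coloneqq\|B\|\|B^{-1}\|$.
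The closed ball with center $x$ and radius $\varrho$ is $\ball_\varrho(x)$.
For $a,b>0$ we put $\ln^+a\coloneqq\max\{0,\ln a\}$ and call $\ld(a,b)\coloneqq|\ln(a/b)|$ the \emph{log-distance} of $a$ and $b$.

\section{Preliminaries}\label{sec:prelims}

\subsection{A single update}

For $B\in\Smat^n_{++}$ and $\ip yd>0$, let
\[
t(B,d,y)\coloneqq\frac{\ip yd^2}{\|d\|_B^2\,\|y\|_{B^{-1}}^2}\in(0,1].
\]
For $\lambda>0$, $\tau\ne0$ and nonsingular $P$, formula \eqref{eq:update} gives
\begin{equation}\label{eq:invariance}
\U_\theta(\lambda B,\tau d,\tau y)=\U_\theta(B,d,y),
\qquad
\U_\theta(P^\top BP,P^{-1}d,P^\top y)=P^\top\U_\theta(B,d,y)P,
\end{equation}
and neither substitution changes $t(B,d,y)$.
The effect of an update is described by the functions
\begin{equation}\label{eq:functions}
A(t)\coloneqq\frac{1-\theta t}{1-\theta},
\qquad
\Gamma(t)\coloneqq\theta t\,A(t)^{n-1},
\qquad
E_c(t)\coloneqq1-t+c^2\theta A(t).
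\end{equation}
We often write $A$ for $A(t)$, and we use the identities $A-1=\frac{\theta(1-t)}{1-\theta}$ and $A-t=\frac{1-t}{1-\theta}$.

\begin{lemma}\label{lem:one}
Let $B_+=\U_\theta(B,d,y)$ and $t=t(B,d,y)$, and define $\omega>0$ by
\begin{equation}\label{eq:omega}
\omega^2\coloneqq\frac{\|y\|^2}{\gamma\ip yd\tr B}=\frac{\|y\|^2\,\|d\|_B^2}{\theta\ip yd^2\tr B}.
\end{equation}
\begin{enumerate}[(a)]
\item $\det B_+=\gamma^n\frac{A}{\theta t}\det B$.
\item $\tr B_+\le\gamma A(1+\omega)^2\tr B$.
\item Suppose that $Bd=-\alpha g$ with $\alpha>0$, and let $g_+=g+y$ and $r=\ip{g_+}d/\ip gd$. Then
\[
\|g_+\|^2_{B_+^{-1}}=\frac{E_r(t)}{\gamma A}\,\|g\|^2_{B^{-1}}
\qquad\text{and}\qquad
\omega\le\frac{\|y\|}{\sqrt\theta\,(1-r)\|g\|}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying $d,y,g,g_+$ by a common positive factor, we may assume $\ip yd=1$.
Put $H=\gamma B$ and $w=y-Hd$.
Then
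\[
\|d\|_H^2=\theta,\qquad\|y\|^2_{H^{-1}}=\frac1{\theta t},\qquad B_+=H+\frac{ww^\top}{1-\theta}.
\]

(a) We have $\|w\|^2_{H^{-1}}=\frac1{\theta t}-2+\theta$, and hence $\det B_+/\det H=1+\|w\|^2_{H^{-1}}/(1-\theta)=A/(\theta t)$.

(b) Write $w=(1-\theta t)y-p$ with $p=Hd-\theta ty$.
Since $\|p\|^2_{H^{-1}}=\theta(1-t)$, we have $\|p\|^2\le(1-\theta)(A-1)\tr H$.
Moreover, $(1-\theta t)^2\le(1-\theta)A$ and $\|y\|^2=\omega^2\tr H$.
Therefore
\[
\frac{\tr B_+}{\tr H}\le1+\bigl(\sqrt{A-1}+\sqrt A\,\omega\bigr)^2\le A(1+\omega)^2.
\]

(c) Let $q=Hd-\theta y$, so that $\ip qd=0$.
By the secant equation $B_+^{-1}y=d$, the vector $y$ has norm one and is orthogonal to $q$ in the inner product given by $B_+^{-1}$.
The Sherman--Morrison formula and (a) give $\|w\|^2_{B_+^{-1}}=(1-\theta)(1-\theta t/A)$.
As $w=(1-\theta)y-q$, it follows that
\[
\|q\|^2_{B_+^{-1}}=(1-\theta)\Bigl(\theta-\frac{\theta t}A\Bigr)=\frac{\theta(1-t)}A.
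\]
Write $g=\lambda Hd$.
Then $\ip gd=\lambda\theta$ and $\lambda\theta+1=r\lambda\theta$, so $g_+=\lambda(q+r\theta y)$.
Hence $\|g_+\|^2_{B_+^{-1}}=\lambda^2\theta E_r(t)/A$.
This is the first claim, because $\lambda^2\theta=\|g\|^2_{B^{-1}}/\gamma$.
For the second, insert
\[
\ip yd^2=(1-r)^2\ip gd^2=(1-r)^2\|d\|_B^2\|g\|^2_{B^{-1}}\ge(1-r)^2\|d\|_B^2\|g\|^2/\tr B
\]
into \eqref{eq:omega}.
\end{proof}

\subsection{The thresholds}

Let $z_c\coloneqq c_2^2\theta^2/(1-\theta+c_2^2\theta^2)$ and
\[
\Gw(\theta)\coloneqq\max_{0\le z\le1}z\Bigl(\frac{1-z}{1-\theta}\Bigr)^{n-1}=\frac{(n-1)^{n-1}}{n^n(1-\theta)^{n-1}},
\qquad
\Gs(\theta)\coloneqq\max_{0\le z\le z_c}z\Bigl(\frac{1-z}{1-\theta}\Bigr)^{n-1}.
\]
The maxima are attained at $z=1/n$ and $z=\min\{1/n,z_c\}$, respectively.
As $\theta$ runs through $(0,1)$, the number $z_c$ increases from $0$ to $1$.
Thus $\Gs$ increases continuously and strictly from $0$ to $\infty$.

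\begin{definition}\label{def:thresholds}
We denote by $\theta_n(c_2)$ the solution of $\Gs(\theta)=1$, and by $\bar\theta_n=1-(n-1)n^{-n/(n-1)}$ the solution of $\Gw(\theta)=1$.
\end{definition}

Note that $1/n<\bar\theta_n\le\theta_n(c_2)<1$.
For $n=2,3,4,5$ the values of $\bar\theta_n$ are approximately $0.750$, $0.615$, $0.528$ and $0.465$.
The thresholds enter the proofs through the following alternative.

\begin{lemma}\label{lem:alternative}
\begin{enumerate}[(a)]
\item If $\theta<\theta_n(c_2)$, there are $\nu\ge0$ and $\chi>0$ such that
\[
\ln\Gamma(t)+\nu\ln E_{c_2}(t)\le-\chi\qquad\text{for all }t\in(0,1].
\]
If $\theta<\bar\theta_n$, one can take $\nu=0$ and $\chi=-\ln\Gw(\theta)$.
\item If $\theta>\theta_n(c_2)$, there is $t_*\in(0,1)$ such that $\Gamma(t_*)>1$ and $E_{c_2}>1$ on $(0,t_*]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $E_{c_2}$ is affine, positive and strictly decreasing on $[0,1]$, and it equals $1$ at $t_c\coloneqq z_c/\theta\in(0,1)$.
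Since $\Gs(\theta)=\max_{[0,t_c]}\Gamma$, statement (b) follows by continuity.

If $\theta<\bar\theta_n$, statement (a) follows from $\Gamma\le\Gw(\theta)<1$.
In the remaining case $\Gs(\theta)<1\le\Gw(\theta)$.
Then $z_c<1/n$, so $\Gamma'(t_c)>0$.
Choose $\nu>0$ such that the derivative of the concave function $\ln\Gamma+\nu\ln E_{c_2}$ vanishes at $t_c$.
Its maximum is then $\ln\Gamma(t_c)=\ln\Gs(\theta)<0$.
\end{proof}

\section{Methodology and convergence analysis}\label{sec:convergence}

\subsection{Algorithm}

Algorithm~\ref{alg} is the standard line-search method with BFGS replaced by \eqref{eq:update}.
It is well defined whenever Wolfe stepsizes exist, because $\ip{y^k}{d^k}=(1-r_k)|\ip{g^k}{d^k}|>0$.
A \emph{run} is a sequence that the algorithm generates for some admissible choice of initial data and stepsizes.
By \eqref{eq:invariance}, an affine change of variables maps runs to runs.

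\begin{algorithm}[tbh]
\caption{Kleinmichel's method}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta\in(0,1)$, $x^0\in\R^n$ and $B_0\in\Smat^n_{++}$.
\For{$k=0,1,2,\ldots$}
\State Stop if $g^k=0$.
\State Set $d^k=-\alpha_kB_k^{-1}g^k$ and $x^{k+1}=x^k+d^k$, where $\alpha_k$ is a weak or strong Wolfe stepsize.
\State Set $y^k=g^{k+1}-g^k$ and $B_{k+1}=\U_\theta(B_k,d^k,y^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We write $t_k$, $\gamma_k$ and $\omega_k$ for the quantities of Lemma~\ref{lem:one} at iteration $k$, and put $\ell_0\coloneqq1+\ln\cond B_0$.

\subsection{Global convergence}

\begin{assumption}\label{ass:below}
Either $\theta<\theta_n(c_2)$ and all steps satisfy the strong Wolfe conditions, or $\theta<\bar\theta_n$ and all steps satisfy the weak Wolfe conditions.
\end{assumption}

The analysis uses two nonnegative potentials that do not depend on the scale of $B$:
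\[
\Psi(B)\coloneqq\ln\frac{(\tr B/n)^n}{\det B}\le n\ln\cond B,
\qquad
\Lambda(B,g)\coloneqq\ln\frac{\tr B\,\|g\|^2_{B^{-1}}}{\|g\|^2}\le\ln(n\cond B).
\]
Comparing trace and determinant is Powell's idea \cite{powell76}, and $\Psi$ is $n$ times the logarithm of the measure of Dennis \& Wolkowicz \cite{dw}.
Recursions for the gradient norm in the inverse metric are familiar from the analysis of DFP \cite{powell71,dfp}.
Combining the two potentials with the multiplier $\nu$ of Lemma~\ref{lem:alternative} gives the exact threshold.

\begin{lemma}\label{lem:master}
Suppose that Assumption~\ref{ass:below} holds.
There is a constant $C$, depending only on $n$, $\theta$ and $c_2$, such that
\begin{equation}\label{eq:master}
k\le C\Bigl(\ell_0+\sum_{j<k}\omega_j^2+\ln^+\frac{\|g^0\|}{\|g^k\|}\Bigr)
\qquad\text{whenever }g^k\ne0.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi_j=\Psi(B_j)$ and $\Lambda_j=\Lambda(B_j,g^j)$.
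Lemma~\ref{lem:one} gives
\begin{align}
\Psi_{j+1}-\Psi_j&\le\ln\Gamma(t_j)+2n\ln(1+\omega_j),\label{eq:Psi}\\
\Lambda_{j+1}-\Lambda_j&\le\ln E_{r_j}(t_j)+2\ln(1+\omega_j)+2\ln\bigl(\|g^j\|/\|g^{j+1}\|\bigr).\label{eq:Lambda}
\end{align}
Take $\nu$ and $\chi$ from Lemma~\ref{lem:alternative}(a), with $\nu=0$ in the weak Wolfe case.
In the strong Wolfe case we have $E_{r_j}\le E_{c_2}$.
Adding $\nu$ times \eqref{eq:Lambda} to \eqref{eq:Psi} and summing over $j<k$ yields
\[
0\le\Psi_k+\nu\Lambda_k\le\Psi_0+\nu\Lambda_0-\chi k+2(n+\nu)\sum_{j<k}\omega_j+2\nu\ln\frac{\|g^0\|}{\|g^k\|}.
\]
It remains to use $2(n+\nu)\omega_j\le\chi/2+2(n+\nu)^2\omega_j^2/\chi$.
\end{proof}

\begin{theorem}\label{thm:convergence}
Suppose that Assumption~\ref{ass:below} holds, and consider an infinite run of Algorithm~\ref{alg}.
There is a constant $C$, depending only on $n$, $\theta$, $c_1$ and $c_2$, for which the following statements hold.
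\begin{enumerate}[(a)]
\item If $y^k\to0$, then $\liminf_{k\to\infty}\|g^k\|=0$.
In particular, if $\{x^k\}$ converges, then its limit is stationary.
\item If $f$ is convex, $\nabla f$ is $L$-Lipschitz and $\{x\mid f(x)\le f(x^0)\}$ has diameter $D<\infty$, then
\[
f(x^k)-\min f\le\frac{CLD^2}k\qquad\text{for all }k\ge C\ell_0.
\]
\item If $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, then
\[
f(x^k)-\min f\le\exp\Bigl(-\frac{\mu k}{CL}\Bigr)\bigl(f(x^0)-\min f\bigr)\qquad\text{for all }k\ge C\bigl(\ell_0+\ln(L/\mu)\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that $\inf_k\|g^k\|>0$.
Since $r_k\le c_2$, Lemma~\ref{lem:one}(c) gives $\omega_k\to0$.
The right-hand side of \eqref{eq:master} is then $o(k)$, a contradiction.

For the other two statements let $\Delta_j=f(x^j)-\min f$, and let $C$ change from line to line.
Cocoercivity of $\nabla f$ gives $\|y^j\|^2\le L\ip{y^j}{d^j}=L(1-r_j)|\ip{g^j}{d^j}|$.
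With Lemma~\ref{lem:one}(c) and \eqref{eq:wolfe}, we obtain
\begin{equation}\label{eq:omega_convex}
\omega_j^2\le\frac{L\,(\Delta_j-\Delta_{j+1})}{\theta c_1(1-c_2)\|g^j\|^2}.
\end{equation}

(b) By convexity, $\|g^j\|\ge\Delta_j/D$, so \eqref{eq:omega_convex} implies $\omega_j^2\le CLD^2(\Delta_{j+1}^{-1}-\Delta_j^{-1})$.
Also $\|g^0\|\le LD$, and hence $\ln^+(\|g^0\|/\|g^k\|)\le LD^2/\Delta_k$.
Thus \eqref{eq:master} gives $k\le C(\ell_0+LD^2/\Delta_k)$, which proves the claim.

(c) Here $2\mu\Delta_j\le\|g^j\|^2\le2L\Delta_j$, so \eqref{eq:omega_convex} implies $\omega_j^2\le C(L/\mu)\ln(\Delta_j/\Delta_{j+1})$.
Thus \eqref{eq:master} gives
\[
k\le C\Bigl(\ell_0+\ln\frac L\mu+\frac L\mu\ln\frac{\Delta_0}{\Delta_k}\Bigr),
\]
and the claim follows.
\end{proof}

\section{Failure above the threshold}\label{sec:failure}

This section is devoted to the converse of Theorem~\ref{thm:convergence}.

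\begin{theorem}\label{thm:failure}
Suppose that $\theta>\theta_n(c_2)$.
Let $f$ be twice continuously differentiable near a point $\bar x$ with $\nabla f(\bar x)\ne0$ and $\nabla^2f(\bar x)\succ0$.
Then Algorithm~\ref{alg} has an infinite run with strong Wolfe steps that converges R-linearly to $\bar x$.
\end{theorem}

The theorem applies to every strongly convex quadratic.
The substitution $x\mapsto B_0^{1/2}x$ turns such an example into one with $B_0=I$.

The mechanism is as follows.
The gradient is almost an eigenvector for the largest eigenvalue of $B_k$, and the step is almost an eigenvector for one of the others.
Apart from the common factor $\gamma_k$, an update multiplies the first of these eigenvalues by $A$ and the second by $1/(\theta t)$.
Suppose that the $n-1$ smaller eigenvalues take turns.
Over $n-1$ updates, the largest then gains on average the factor $\theta tA^{n-1}=\Gamma(t)$ on each of them.
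If $\Gamma(t)>1$, the steps become orthogonal to the gradient at a geometric rate.

It is delicate to make the eigenvalues take turns in forward time.
In backward time we are free to choose the eigenvector along which the preceding step was taken.
We therefore build long runs backward from $\bar x$ and pass to a limit.

\subsection{Reversing an iteration}

It costs nothing to let $\theta$ depend on $t$.
A \emph{rule} is a continuous function $\Theta\colon(0,1)\to(0,1)$ such that $z(t)\coloneqq t\,\Theta(t)$ is strictly increasing.
Constant functions are rules.
We fix a rule for the rest of this section.
The symbols $\theta$ and $z$ now stand for $\Theta(t)$ and $z(t)$, also in \eqref{eq:functions}.

\begin{definition}\label{def:transition}
Let $B\in\Smat^n_{++}$, $\nabla f(x)\ne0$, $s=-B^{-1}\nabla f(x)$ and $x_+=x+\alpha s$ with $\alpha\in\R$.
Suppose that $J\coloneqq\int_0^1\nabla^2f(x+\tau\alpha s)\,d\tau$ is positive definite.
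We call $(x,B)\to(x_+,B_+)$ a \emph{transition with parameters $(t,r)$} if
\[
t=t(B,s,Js)<1,\qquad r=\frac{\ip{\nabla f(x_+)}s}{\ip{\nabla f(x)}s},
\]
and $B_+$ is a positive multiple of $\U_\theta(B,s,Js)$.
\end{definition}

We have $\nabla f(x_+)-\nabla f(x)=\alpha Js$, so $r<1$ holds exactly if $\alpha>0$.
In that case a transition is a quasi-Newton iteration with the update \eqref{eq:update}, up to the scale of $B_+$.
By \eqref{eq:invariance}, rescaling either matrix preserves a transition.

Let $B\in\Smat^n_{++}$ have orthonormal eigenvectors $e_1,\dots,e_n$ with eigenvalues $\beta_1,\dots,\beta_n$, and let $g\ne0$.
The \emph{amplitudes} and \emph{weights} of the pair $(g,B)$ are
\[
u_j\coloneqq\frac{\ip g{e_j}}{\sqrt{\beta_j}\,\|g\|_{B^{-1}}}
\qquad\text{and}\qquad
\pi_j\coloneqq u_j^2.
\]
The weights sum to one.
We call the index $1$ \emph{leading}, one chosen index $a\ne1$ \emph{active}, and all others \emph{dormant}.
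Finally, for $t\in(0,1)$ and $|u|<1$ let
\[
R(t,u)\coloneqq\sqrt{\frac{1-t}{\theta A}}\;\frac u{\sqrt{1-u^2}}.
\]
This function increases with $u$, and for $c>0$
\begin{equation}\label{eq:diagonal}
R(t,\sqrt t)<c\quad\iff\quad E_c(t)>1.
\end{equation}

The next lemma reverses one iteration on $\frac12\|x\|^2$, where points and gradients coincide.

\begin{lemma}\label{lem:reverse}
Let $(g_+,B_+)$ have eigenpairs $(\beta_j,e_j)$, amplitudes $u_j$ and weights $\pi_j$, with $\pi_a<1$, and let $t\in(0,1)$.
Put $e=e_a$, $\beta=\beta_a$ and
\begin{gather*}
p=g_+-\ip{g_+}ee,\qquad m=\frac A{1-t}\|p\|^2_{B_+^{-1}},\qquad\eta=\sqrt{\theta\beta m},\\
v=\frac{\theta p-(1-\theta)\eta e}{\sqrt{\theta(1-\theta)m}},\qquad g=p+\eta e,\qquad B=B_+-vv^\top.
\end{gather*}
Then $B\in\Smat^n_{++}$ and
\begin{gather}
\det B=\frac zA\det B_+,\qquad Be=\frac{\theta\beta}\eta\,g,\qquad\|g\|^2_{B^{-1}}=m,\label{eq:rev1}\\
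\U_\theta(B,e,e)=\frac{B_+}\beta,\qquad t(B,e,e)=t,\qquad\frac{\ip{g_+}e}{\ip ge}=R(t,u_a).\label{eq:rev2}
\end{gather}
\end{lemma}
\begin{proof}
For $j\ne a$ let $w_j=\pi_j/(1-\pi_a)$.
These numbers sum to one, and
\begin{equation}\label{eq:v}
\ip ve^2=(1-\theta)\beta,\qquad\ip v{e_j}^2=(1-1/A)\,w_j\beta_j\quad(j\ne a).
\end{equation}
Hence $1-\|v\|^2_{B_+^{-1}}=1/A-(1-\theta)=z/A>0$.
This proves positive definiteness and the determinant formula.
Using $\eta/(\theta m)=\beta/\eta$, we get
\[
Be=\beta e+\frac\beta\eta\bigl(\theta p-(1-\theta)\eta e\bigr)=\frac{\theta\beta}\eta\,g,
\]
and therefore $\|g\|^2_{B^{-1}}=\eta^2/(\theta\beta)=m$.

Since $\ip e{Be}=\theta\beta$, the update $\U_\theta(B,e,e)$ has $\gamma=1/\beta$ and $e-\gamma Be=-(\theta p-(1-\theta)\eta e)/\eta$.
Thus it equals $(B+vv^\top)/\beta$.
Comparing the determinant formula with Lemma~\ref{lem:one}(a) shows that $t'=t(B,e,e)$ satisfies $(1-\theta t')/t'=(1-\theta t)/t$, with the same number $\theta$ on both sides.
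So $t'=t$.
The last identity follows from $\ip ge=\eta$ and $\|p\|^2_{B_+^{-1}}=(1-u_a^2)\|g_+\|^2_{B_+^{-1}}$.
\end{proof}

\subsection{Spectral effect of a backward step}

\begin{definition}\label{def:regular}
Let $t,\bar\pi\in(0,1)$ and $\sigma,\varepsilon>0$.
A pair $(g_+,B_+)$ with active index $a$ is \emph{$(t,\sigma,\bar\pi,\varepsilon)$-regular} if
\begin{enumerate}[(i)]
\item the numbers $\beta_a$, $z\beta_a$ and the dormant eigenvalues have pairwise log-distance at least $\sigma$;
\item $\beta_j\le\varepsilon\beta_1$ for all $j\ne1$;
\item $\pi_a\le\bar\pi$, and $\pi_j\le\varepsilon$ for all dormant $j$.
\end{enumerate}
\end{definition}

From a regular pair, a backward step essentially multiplies $\beta_a$ by $z$, divides $\beta_1$ by $A$, and leaves the dormant eigenvalues in place.
Primes denote the eigenvalues and weights after the backward step.
The estimates we need are
\begin{align}
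\ld(\beta_a',z\beta_a)+\ld(\beta_1',\beta_1/A)&\le C(\varepsilon+\delta),
&\pi_a'&\le t+C(\varepsilon+\delta),\label{eq:E1}\\
\ld(\beta_j',\beta_j)&\le C(\pi_j+\delta),
&\pi_j'&\le C\pi_j\min\{1,\beta_j^2/\beta_a^2\}+C\delta,\label{eq:E2}
\end{align}
where $j$ runs through the dormant indices.
The number $\delta$ will measure how far $f$ is from being quadratic.
The next two lemmas are proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:spectral}
Given $t$, $\sigma$ and $\bar\pi$, there are $\varepsilon_0>0$ and $C\ge1$ with the following property.
If $\varepsilon\le\varepsilon_0$ and $(g_+,B_+)$ is $(t,\sigma,\bar\pi,\varepsilon)$-regular, then the pair $(g,B)$ of Lemma~\ref{lem:reverse} satisfies \eqref{eq:E1} and \eqref{eq:E2} with $\delta=0$.
The eigenvalues of $B$ have pairwise log-distance at least $\sigma/3$, and $\|g_+-g\|\le C\|g_+\|\sqrt{\beta_a/\beta_1}$.
\end{lemma}

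To pass from quadratics to general functions we use a relative perturbation bound, of the kind developed by Demmel \& Veseli\'c \cite{dv}.
It is essential that its constants do not depend on $\cond B$.

\begin{lemma}\label{lem:perturb}
Given $\sigma>0$, there are $\delta_0>0$ and $C\ge1$ with the following property.
Let $g\ne0$, let the eigenvalues of $B\in\Smat^n_{++}$ have pairwise log-distance at least $\sigma$, and let $P\in\Smat^n$ satisfy $\|P-I\|\le\delta\le\delta_0$.
Then the eigenvectors of $PBP$ can be chosen continuously in $P$ so that the eigenvalues $\hat\beta_j$ and amplitudes $\hat u_j$ of $(Pg,PBP)$ satisfy
\[
\ld(\hat\beta_j,\beta_j)+|\hat u_j-u_j|\le C\delta\qquad\text{for all }j.
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Given $t$, $\sigma$ and $\bar\pi$, there are $\varepsilon_0>0$ and $C\ge1$ such that the following holds for all $\varepsilon,\delta\in(0,\varepsilon_0]$.
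Let $g_+=\nabla f(x_+)$, let $(g_+,B_+)$ be $(t,\sigma,\bar\pi,\varepsilon)$-regular, and put $\varrho=C\|g_+\|\sqrt{\beta_a/\beta_1}$.
Suppose that $f$ is twice continuously differentiable on $\ball_\varrho(x_+)$ with
\begin{equation}\label{eq:hessian}
(1-\delta)^2I\preceq\nabla^2f\preceq(1+\delta)^2I.
\end{equation}
Then there is a transition $(x,B)\to(x_+,B_+)$ with parameters $(t,r)$ such that $(\nabla f(x),B)$ satisfies \eqref{eq:E1} and \eqref{eq:E2}, and
\begin{equation}\label{eq:step}
\|x-x_+\|\le\varrho,\qquad|r-R(t,\sqrt{\pi_a})|\le C\delta,\qquad\|\U_\theta(B,s,Js)\|\ge\frac{\beta_1}{2\beta_a}.
\end{equation}
\end{lemma}
\begin{proof}
Orient $e_a$ so that $u_a\ge0$, and let $\mathcal P=\{P\in\Smat^n\mid\|P-I\|\le\delta\}$.
For $P\in\mathcal P$ put $(\hat g_+,\hat B_+)=(P^{-1}g_+,P^{-1}B_+P^{-1})$.
If $\varepsilon_0$ is small, Lemma~\ref{lem:perturb} applied to $P^{-1}$ shows that this pair is $(t,\frac\sigma2,\frac{1+\bar\pi}2,C'(\varepsilon+\delta))$-regular for some constant $C'$.
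Its active eigenpair $(\hat\beta_a,\hat e)$ depends continuously on $P$.
Let $(\hat g,\hat B)$ be obtained from $(\hat g_+,\hat B_+)$ by Lemma~\ref{lem:reverse}, and set $d(P)=P^{-1}(\hat g_+-\hat g)$.
This vector is continuous in $P$, and Lemma~\ref{lem:spectral} gives $\|d(P)\|\le\varrho$ if $C$ is large enough.

By \eqref{eq:hessian}, the continuous map
\[
P\mapsto\Bigl(\int_0^1\nabla^2f\bigl(x_+-\tau d(P)\bigr)\,d\tau\Bigr)^{1/2}
\]
sends the compact convex set $\mathcal P$ into itself.
Brouwer's theorem provides a fixed point $P$.
Define $x=x_+-d(P)$ and $B=P\hat BP$.
Then $J=P^2$ and $\nabla f(x)=g_+-P^2d(P)=P\hat g$.

By \eqref{eq:rev1}, the vector $s=-P^{-1}\hat B^{-1}\hat g$ is a nonzero multiple of $P^{-1}\hat e$, and $Js$ is the same multiple of $P\hat e$.
The vector $d(P)$ is a multiple of $s$.
Thus \eqref{eq:invariance} and \eqref{eq:rev2} give
\[
t(B,s,Js)=t,\qquad\U_\theta(B,s,Js)=B_+/\hat\beta_a,\qquad r=R(t,\hat u_a).
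\]
So we have a transition, and \eqref{eq:step} follows from Lemma~\ref{lem:perturb}.
For \eqref{eq:E1} and \eqref{eq:E2}, apply Lemma~\ref{lem:perturb} from $(g_+,B_+)$ to $(\hat g_+,\hat B_+)$, then Lemma~\ref{lem:spectral}, and then Lemma~\ref{lem:perturb} from $(\hat g,\hat B)$ to $(P\hat g,P\hat BP)$.
\end{proof}

\subsection{Construction of an infinite run}

\begin{proposition}\label{prop:chain}
Let $c>0$ and $t_*\in(0,1)$ satisfy
\begin{equation}\label{eq:criterion}
\Gamma(t_*)>1\qquad\text{and}\qquad E_c>1\ \text{ on }(0,t_*].
\end{equation}
Let $f$ be twice continuously differentiable near $\bar x$, with $\nabla f(\bar x)\ne0$ and $\nabla^2f(\bar x)=I$.
Then for every $\xi>0$ there are $\rho\in(0,1)$ and an infinite chain of transitions $(x^k,B_k)\to(x^{k+1},B_{k+1})$, with parameters $(t_k,r_k)$ and $B_{k+1}=\U_{\Theta(t_k)}(B_k,s^k,J_ks^k)$, such that
\begin{equation}\label{eq:chain}
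\|x^k-\bar x\|\le\xi\rho^k,\qquad-\xi\le r_k\le c,\qquad\|B_{k+1}\|\ge\rho^{-k}\qquad\text{for all }k\ge0.
\end{equation}
\end{proposition}
\begin{proof}
In Steps 1 to 3, time runs backward, and a \emph{move} is one application of Lemma~\ref{lem:step}.

\emph{Step 1: the values of $t$.}
Say that $t$ \emph{may follow} $t'$ if $R(t,\sqrt{t'})<c$.
This is an open condition, and by \eqref{eq:diagonal} it holds when $t=t'\in(0,t_*]$.
Choose two \emph{cruising values} $t_-<t_+\le t_*$ so close to $t_*$ that each may follow the other, and that there are positive constants $z_-,z_+,A_-$ with
\begin{equation}\label{eq:gain}
z_-<z(t_-)<z(t_+)<z_+<1,\qquad1<A_-<\min\{A(t_-),A(t_+)\},\qquad z_-A_-^{n-1}>1.
\end{equation}
Put
\[
\bar\pi=\tfrac12(1+t_*),\qquad\sigma=\min\bigl\{\tfrac12,\ \tfrac16\ld(z(t_-),z(t_+)),\ \tfrac12|\ln z(t_*)|\bigr\}.
\]
Choose $\varepsilon_1\in(0,t_-)$ and $c'<c$ such that Lemma~\ref{lem:step} applies to both cruising values with $\varepsilon=\varepsilon_1$ and any $\delta\le\varepsilon_1$, and its conclusions imply:
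\begin{enumerate}[(M1)]
\item all log-distances in \eqref{eq:E1} and \eqref{eq:E2} are at most $\sigma$, and $\beta_1'\le\beta_1$ and $\pi_a'\le\bar\pi$;
\item $z_-\le\beta_a'/\beta_a\le z_+$ and $\beta_1'\le\beta_1/A_-$;
\item $R(t_\pm,\sqrt{\pi_a'})\le c'$.
\end{enumerate}

By compactness of $[\varepsilon_1/2,t_-]$, there are finitely many \emph{braking values} $t_-=\tau_1>\dots>\tau_b=\varepsilon_1/2$, each of which may follow its predecessor.
Choose $\varepsilon_2\le\varepsilon_1$, and enlarge $c'<c$ if necessary, so that Lemma~\ref{lem:step} applies to each $\tau_i$ with $\varepsilon=\varepsilon_2$ and any $\delta\le\varepsilon_2$, and its conclusions imply (M1) as well as
\begin{enumerate}[(M4)]
\item $R(\tau_{i+1},\sqrt{\pi_a'})\le c'$ if $i<b$, and $\pi_a'\le\varepsilon_1$ if $i=b$.
\end{enumerate}
Since $\varepsilon_1<t_-$, we may also assume that $R(t_\pm,\sqrt{\varepsilon_1})\le c'$.
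Let $C$ be the largest of the constants in Lemma~\ref{lem:step} for these finitely many values of $t$, and put
\[
K=|\ln z_-|+\sum_{i=1}^b\bigl(|\ln z(\tau_i)|+\sigma\bigr).
\]

\emph{Step 2: the schedule.}
We shall fix a large $T$, then a small $\delta\le\varepsilon_2$, and then a large $G$.
None of them will depend on the last parameter $N\ge G$.
Start at $\bar x$ with a matrix whose leading eigenvector is parallel to $\nabla f(\bar x)$, with $\ln\beta_1=N$, and whose other eigenvalues have logarithms $0,-T,\dots,-(n-2)T$.
All nonleading weights are then zero.

The moves are grouped into phases $q=0,1,\dots$.
Throughout phase $q$, the active index is the one that has the largest nonleading eigenvalue when the phase begins.
The phase has two parts.
\begin{itemize}
\item \emph{Cruising.} While $\ln\beta_a>-(q+n-1)T$, make a move with a value $t\in\{t_-,t_+\}$ for which $z(t)\beta_a$ has log-distance at least $3\sigma$ from every dormant eigenvalue.
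\item \emph{Braking.} Then make $b$ moves with the values $\tau_1,\dots,\tau_b$.
\end{itemize}
Let $G_q$ be the value of $\ln\beta_1+qT$ at the beginning of phase $q$.
We stop at the beginning of the first phase $Q$ with $G_Q<G$.

\emph{Step 3: all moves are possible.}
Say that an index $j$ is \emph{parked at level $l$}, initially or at the end of a phase in which it was active, if at that moment
\[
-lT-K\le\ln\beta_j\le-lT\qquad\text{and}\qquad\pi_j\le\varepsilon_1.
\]
We show by induction over the moves that the hypotheses of Lemma~\ref{lem:step} hold, together with two invariants.
\begin{enumerate}[label=(I\arabic*)]
\item When phase $q$ begins, the nonleading indices were last parked at the levels $q,\dots,q+n-2$.
\item Until a parked index $j$ is next used as the active one, $\ln\beta_j$ stays within $1$ of its parked value, and $\pi_j\le\varepsilon_2$ holds after each move.
\end{enumerate}
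Each estimate below uses these facts only for moves that have already been made.

\emph{Length of a phase.}
At the beginning of phase $q$ we have $-qT-K-1\le\ln\beta_a\le-qT+1$.
By (M2), the number $n_q$ of cruising moves satisfies
\begin{equation}\label{eq:length}
\frac{(n-1)T-K-1}{|\ln z_-|}\le n_q\le\frac{(n-1)T+1}{|\ln z_+|}+1.
\end{equation}
For large $T$, a phase therefore has at least one cruising move and at most $K'T$ moves, where $K'$ does not depend on $T$.
Every move decreases $\beta_a$, because $\sigma<|\ln z(t_*)|$.
By (M1), (M2), (M4) and the definition of $K$, the phase ends with the active index parked at level $q+n-1$.
This propagates (I1).

\emph{Separation.}
The dormant eigenvalues have pairwise log-distance at least $T-K-2$.
At the beginning of a phase, $\beta_a$ is at least as far from each of them.
Since $\ld(z(t_-),z(t_+))\ge6\sigma$, a single dormant eigenvalue cannot exclude both cruising values.
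For large $T$, two different ones cannot do so either.
Thus a cruising value can always be chosen.
By (M1), the new active eigenvalue has log-distance at least $\sigma$ from the new dormant ones.
During braking, $\ln\beta_a$ lies at least $T-K-1$ below the logarithms of all dormant eigenvalues.
Since also $|\ln z(t)|\ge2\sigma$ for every value of $t$ in use, Definition~\ref{def:regular}(i) holds at every move.

\emph{Dormant indices.}
An index stays dormant for at most $nK'T$ consecutive moves.
By \eqref{eq:E2}, each of them gives $\pi_j'\le C\pi_j+C\delta$.
Suppose that $j$ was parked at the end of phase $q-1$ and is dormant in phase $q$.
Its level is at least $q+1$, so $\ln\beta_j\le-(q+1)T+1$.
Put $i_T=\lceil T/(4|\ln z_-|)\rceil$.
Before each of the first $i_T$ moves of phase $q$, we have $\ln\beta_a\ge-qT-K-1-T/4$.
For large $T$ this gives $\beta_j/\beta_a\le\exp(-T/2)$, so these moves even satisfy
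\[
\pi_j'\le C\exp(-T)\pi_j+C\delta\le\exp(-T/2)\pi_j+C\delta.
\]
Consequently, after each move of the dormant period,
\[
\pi_j\le\max\bigl\{\exp(-T/2),\ \exp(-i_TT/2)\,C^{nK'T}\bigr\}+nK'T\,C^{nK'T}\delta.
\]
The same bound holds for an initially parked index, whose weight starts at zero.
Since $i_T$ grows linearly in $T$, the maximum equals $\exp(-T/2)$ for large $T$.
We require $\delta\le\exp(-T/2)$ to be so small that the last term is at most $\exp(-T/2)$.
Then $\pi_j\le2\exp(-T/2)\le\varepsilon_2$ for large $T$.
By (M1) for the first move and \eqref{eq:E2} for the later ones, the total change of $\ln\beta_j$ is at most $\sigma+3CnK'T\exp(-T/2)$, which is at most $1$ for large $T$.
This proves (I2).

The dormant weights are thus at most $\varepsilon_1$ before each cruising move and at most $\varepsilon_2$ before each braking move.
The active weight is at most $\varepsilon_1$ at the beginning of a phase, and at most $\bar\pi$ afterwards.
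So Definition~\ref{def:regular}(iii) holds.
By (M3) and (M4), every move has $0\le R(t,\sqrt{\pi_a})\le c'$.
We also require $C\delta\le\min\{\xi,c-c'\}$, so that \eqref{eq:step} gives
\begin{equation}\label{eq:r}
-\xi\le r\le c.
\end{equation}

\emph{The leading eigenvalue.}
By (M1), there is an integer $M$, depending on $T$ but not on $\delta$, $G$ or $N$, such that a phase has at most $M$ moves and decreases $\ln\beta_1$ by at most $M-1$.
By (M2) and \eqref{eq:length},
\begin{equation}\label{eq:gap}
M\ge G_q-G_{q+1}\ge\frac{(n-1)T-K-1}{|\ln z_-|}\,\ln A_--T\ge1.
\end{equation}
The last inequality holds for large $T$ because $(n-1)\ln A_->|\ln z_-|$ by \eqref{eq:gain}.
This is where $\Gamma(t_*)>1$ is used.
Throughout a phase $q<Q$ we have
\begin{equation}\label{eq:ratio}
\beta_j/\beta_1\le\exp(M-G_q)\le\exp(M-G)\qquad(j\ne1).
\end{equation}
For large $G$ this is at most $\varepsilon_2$, which gives Definition~\ref{def:regular}(ii).

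\emph{Location.}
Choose a closed ball $V$ around $\bar x$ on which \eqref{eq:hessian} holds and $0<\|\nabla f\|\le\bar g$ for some $\bar g$.
By \eqref{eq:gap} and \eqref{eq:ratio}, the radii $\varrho$ of all moves up to and including the current one sum to at most
\[
MC\bar g\sum_{i\ge0}\exp\bigl((M-G-i)/2\bigr).
\]
For large $G$ this is smaller than the radius of $V$.
All balls in Lemma~\ref{lem:step} then lie in $V$, and the induction is complete.

\emph{Step 4: passage to the limit.}
By \eqref{eq:gap}, the process stops after finitely many phases, and $Q>(N-G)/M$.
Number the pairs in forward order, so that $(x^0,B_0)$ is the one constructed last.
We obtain a chain of at least $Q$ transitions that ends at $\bar x$.
From $G_Q<G$, (I1) and (I2), we get
\begin{equation}\label{eq:cond}
\cond B_0\le\exp(G+nT+K+1).
\end{equation}
Rescale the matrices so that $\|B_0\|=1$ and $B_{k+1}=\U_{\Theta(t_k)}(B_k,s^k,J_ks^k)$.

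Transition $k$ was constructed in a phase with $G_q\ge G+\lfloor k/M\rfloor$.
Put $\rho=\exp(-1/(2M))$.
By \eqref{eq:ratio}, the corresponding move had $\beta_a/\beta_1\le\exp(M+1-G)\rho^{2k}$.
Hence \eqref{eq:step} gives
\[
\|x^{k+1}-x^k\|\le C\bar g\exp\bigl((M+1-G)/2\bigr)\rho^k,
\qquad
\|B_{k+1}\|\ge\tfrac12\exp(G-M-1)\rho^{-2k}.
\]
The chain ends at $\bar x$, and $\rho$ does not depend on $G$.
For large $G$, these bounds and \eqref{eq:r} therefore imply \eqref{eq:chain} along the whole finite chain.

Now let $N\to\infty$, so that the lengths of the chains tend to infinity.
By \eqref{eq:cond} and a diagonal argument, there is a subsequence along which $B_0$ converges in $\Smat^n_{++}$, each $x^k$ converges in $V$, and each $t_k$ is eventually constant.
The gradient does not vanish on $V$, and $\U_\theta$ is continuous with values in $\Smat^n_{++}$.
By induction on $k$, the quantities $s^k$, $\alpha_k$, $J_k$, $r_k$ and $B_{k+1}$ converge as well.
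Their limits form an infinite chain of transitions that satisfies \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
After a linear change of variables, $\nabla^2f(\bar x)=I$.
By Lemma~\ref{lem:alternative}(b), the constant rule $\Theta\equiv\theta$ satisfies \eqref{eq:criterion} with $c=c_2$.
Apply Proposition~\ref{prop:chain} with $\xi\le c_2$.
Then $|r_k|\le c_2<1$, so all stepsizes are positive and the strong curvature condition holds.

It remains to check sufficient decrease.
On $\ball_\xi(\bar x)$ we have $\nabla^2f=I+o(1)$ as $\xi\to0$.
Taylor's formula gives, uniformly in $k$,
\[
f(x^{k+1})-f(x^k)=\ip{g^k}{d^k}+\bigl(\tfrac12+o(1)\bigr)\ip{y^k}{d^k},
\]
while $0<\ip{y^k}{d^k}\le(1+\xi)|\ip{g^k}{d^k}|$.
As $c_1<\frac12$, the first inequality in \eqref{eq:wolfe} holds for all $k$ once $\xi$ is small enough.
\end{proof}

\section{Kleinmichel matrices for arbitrary secant pairs}\label{sec:matrices}

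In proximal and regularized methods such as that of \cite{source}, the step is generally not parallel to $B_k^{-1}g^k$.
We therefore also ask what the update guarantees when nothing is known about the origin of the pairs.
The answer is a counterpart of the self-correcting property of BFGS \cite{bn}, and it holds exactly up to $\bar\theta_n$.

\begin{theorem}\label{thm:matrices}
Consider sequences $B_{k+1}=\U_\theta(B_k,d^k,y^k)$ with $B_0\in\Smat^n_{++}$.
\begin{enumerate}[(a)]
\item Let $\theta<\bar\theta_n$, and suppose that $\ip{y^k}{d^k}\ge\mu\|d^k\|^2>0$ and $\|y^k\|^2\le L\ip{y^k}{d^k}$ for all $k$.
There is a constant $C$, depending only on $n$ and $\theta$, such that
\[
\bigl|\{1\le j\le k\mid\|B_j\|\le CL\}\bigr|\ge\frac k{C\,(1+\ln(L/\mu))}\qquad\text{for all }k\ge C\ell_0.
\]
\item Let $\theta>\bar\theta_n$.
There are $B_0$, pairs with $y^k=d^k\ne0$, and $\rho\in(0,1)$ such that $\|B_{k+1}\|\ge\rho^{-k}$ for all $k$.
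\end{enumerate}
\end{theorem}
\begin{proof}
(a) Inequality \eqref{eq:Psi} uses only Lemma~\ref{lem:one}(a) and (b), so it holds for arbitrary pairs.
With $\chi=-\ln\Gw(\theta)>0$ and $k\ge2\Psi(B_0)/\chi$, it gives
\[
\sum_{j<k}\ln(1+\omega_j)\ge\frac{\chi k-\Psi(B_0)}{2n}\ge\frac{\chi k}{4n}.
\]
The indices with $\omega_j<\omega_*\coloneqq\chi/(8n)$ contribute at most $\chi k/(8n)$ to the sum.
By \eqref{eq:omega}, every index has $\omega_j^2\le L/(\theta\mu)$.
So at least $\omega_*k/\ln(1+\sqrt{L/(\theta\mu)})$ indices $j<k$ satisfy $\omega_j\ge\omega_*$.
For each of them, Lemma~\ref{lem:one}(b) and $\gamma_j\tr B_j\le L/\omega_j^2$ yield
\[
\|B_{j+1}\|\le\tr B_{j+1}\le\frac{(1+1/\omega_*)^2}{1-\theta}\,L.
\]

(b) Take $\Theta\equiv\theta$, $t_*=1/(n\theta)<1$ and $c=\theta^{-1/2}$.
Then $\Gamma(t_*)=\Gw(\theta)>1$, and $E_c(t)=1-t+A(t)>1$ on $(0,1)$.
Apply Proposition~\ref{prop:chain} to $f=\frac12\|\cdot\|^2$ and any $\bar x\ne0$.
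Since $J_k=I$, the pairs $d^k=y^k=s^k$ have the required property.
\end{proof}

The pairs in (b) come from the identity Hessian and pass the curvature test that \cite{source} uses for skipping updates.
For the full-memory update with $\theta=\frac12$ and $n\ge5$, such a test alone therefore does not even guarantee a bounded subsequence of matrices.

\section{Particular parameter choices}\label{sec:special}

We begin with the value of $\theta$ used in \cite{source}.
The range of $c_2$ below includes the customary value $0.9$.

\begin{corollary}\label{cor:half}
Let $\theta=\frac12$ and $c_2\ge\frac12$.
If $n\le4$, the conclusions of Theorem~\ref{thm:convergence} hold for all infinite runs with weak Wolfe steps.
If $n\ge5$, every strongly convex quadratic admits a run with strong Wolfe steps that converges to a point other than its minimizer.
\end{corollary}
\begin{proof}
For $n=2,3,4$, the value of $\Gw(\frac12)$ is $\frac12$, $\frac{16}{27}$ and $\frac{27}{32}$, respectively.
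Hence $\frac12<\bar\theta_n$.
For $n\ge5$ we use $z_c=c_2^2/(2+c_2^2)\ge\frac19$ and obtain
\[
\Gs(\tfrac12)\ge\frac19\Bigl(\frac{16}9\Bigr)^4=\frac{65536}{59049}>1.
\]
Thus Theorem~\ref{thm:failure} applies.
\end{proof}

In high dimension, a convergence guarantee requires either a small $\theta$ or an exponentially accurate line search.

\begin{corollary}\label{cor:asymptotic}
\begin{enumerate}[(a)]
\item For fixed $c_2$, we have $\theta_n(c_2)=(2+o(1))\ln n/n$ as $n\to\infty$.
The choice $\theta=1/n$ satisfies Assumption~\ref{ass:below} for all $n$ and all Wolfe constants.
\item Fix $\theta$ and $\lambda>1$.
If $c_2\le(1-\theta)^{n/2}/\theta$, then $\theta<\theta_n(c_2)$.
If $c_2\ge\lambda(1-\theta)^{n/2}/\theta$ and $n$ is large enough, then $\theta>\theta_n(c_2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Whenever $nz_c\to0$, we have $\Gs(\theta)=(1+o(1))\,z_c(1-\theta)^{1-n}$.
For $\theta=\kappa\ln n/n$ with fixed $\kappa>0$, this equals $n^{\kappa-2+o(1)}$.
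Together with $1/n<\bar\theta_n$, this proves (a).

The first part of (b) follows from $\Gs(\theta)\le z_c(1-\theta)^{1-n}<c_2^2\theta^2(1-\theta)^{-n}$.
For $c_2=\lambda(1-\theta)^{n/2}/\theta$ we get $\Gs(\theta)\to\lambda^2>1$.
The second part follows because $\Gs(\theta)$ is nondecreasing in $c_2$.
\end{proof}

One might hope to avoid failure by choosing $\theta$ optimally at each iteration, in the spirit of \cite{os,wolkowicz}.
By Lemma~\ref{lem:one}(a), the ratio of the extreme eigenvalues of $B^{-1}B_+$ is $(1-\theta t)/(\theta(1-\theta)t)$.
For $t<1$, this is minimized over $\theta\in(0,1)$ by
\[
\Theta_{\mathrm{opt}}(t)=\frac1{1+\sqrt{1-t}}.
\]

\begin{corollary}\label{cor:optimal}
Let Algorithm~\ref{alg} use $\theta_k=\Theta_{\mathrm{opt}}(t_k)$ whenever $t_k<1$.
The conclusion of Theorem~\ref{thm:failure} holds for all $n\ge3$ if $c_2>\sqrt3/2$.
For any fixed $c_2$, it holds for all sufficiently large $n$.
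\end{corollary}
\begin{proof}
We have $z(t)=1-\sqrt{1-t}$, so $\Theta_{\mathrm{opt}}$ is a rule.
Moreover,
\[
A(t)=1+\sqrt{1-t},\qquad\Gamma(t)=t\bigl(1+\sqrt{1-t}\bigr)^{n-2},\qquad E_{c_2}(t)=1-t+c_2^2.
\]
In the first case, \eqref{eq:criterion} holds with $c=c_2$ and $t_*=\frac34$, since $\Gamma(\frac34)\ge\frac98$.
In the second, it holds with $t_*=c_2^2/2$ and $n$ large.
The proof of Theorem~\ref{thm:failure} uses no other property of the rule.
\end{proof}

This corollary concerns the use of one scaling at every iteration.
It makes no claim about hybrid methods that switch between scaled and unscaled SR1 updates.

\section{Conclusion}\label{sec:final}

Kleinmichel's update matches BFGS in preserving positive definiteness, but it inherits Powell's convergence theorem only below a threshold that depends on the dimension.
Under the strong Wolfe conditions, this threshold is the same for the single function $\frac12\|x\|^2$ as for the whole class of smooth convex functions with bounded level sets.
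For $\theta=\frac12$ and standard line-search constants, it separates dimension four from dimension five.

Three questions are left open.
The first is the behavior at $\theta=\theta_n(c_2)$, together with the exact threshold for weak Wolfe steps, which our results place in $[\bar\theta_n,\theta_n(c_2)]$.
Second, our failing runs use specially chosen initial matrices and admissible stepsizes, and we do not know how often a particular line-search routine produces similar behavior.
Third, all our results concern full memory, so they do not contradict the limited-memory theory or experiments of \cite{source}.
It would be useful to know whether the worst-case performance above the threshold deteriorates exponentially with the memory size.

\appendix

\section{Omitted proofs}\label{sec:omitted}

\subsection*{Proof of Lemma~\ref{lem:spectral}}
\begin{proof}
We keep the notation of Lemma~\ref{lem:reverse} and its proof.
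All constants depend only on $n$, $t$, $\theta$, $\sigma$ and $\bar\pi$, and $\varepsilon$ is assumed small in terms of them.
Note that $w_j\le C\pi_j\le C\varepsilon$ for dormant $j$, and hence $w_1\ge\frac12$.

By \eqref{eq:v}, the secular function \cite{golub} of the rank-one modification $B=B_+-vv^\top$ is
\[
S(\lambda)\coloneqq A\,\frac{\det(B-\lambda I)}{\det(B_+-\lambda I)}
=A\Bigl(1-\sum_j\frac{\ip v{e_j}^2}{\beta_j-\lambda}\Bigr)
=\frac{z\beta-\lambda}{\beta-\lambda}-(A-1)\sum_{j\ne a}\frac{w_j\lambda}{\beta_j-\lambda}.
\]
Write $h(\lambda)=(z\beta-\lambda)/(\beta-\lambda)$.
By \eqref{eq:rev1}, a unit eigenvector $q$ of $B$ with eigenvalue $\lambda$ has weight
\begin{equation}\label{eq:weight}
\frac{\ip gq^2}{\lambda m}=\frac\lambda{\theta\beta}\ip qe^2.
\end{equation}

Let $I_a$ consist of the numbers within log-distance $\sigma/3$ of $z\beta$.
For dormant $j$, let $I_j$ consist of those within log-distance $\sigma/3$ of $\beta_j$.
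These intervals have log-distance at least $\sigma/3$ from one another and from $\beta$.
On each of them, the term $w_1\lambda/(\beta_1-\lambda)$ is $O(\varepsilon)$, because $\lambda/\beta_1=O(\varepsilon)$.
For dormant $i$, the term $w_i\lambda/(\beta_i-\lambda)$ is $O(\varepsilon)$ on each interval other than $I_i$.

\emph{The active index.}
On $I_a$ we have $S=h+O(\varepsilon)$.
There $h(\lambda)$ has the sign of $z\beta-\lambda$, and $|h(\lambda)|\ge\ld(\lambda,z\beta)/C$.
So $S$ has a zero $\beta_a'\in I_a$ with $\ld(\beta_a',z\beta)=O(\varepsilon)$.
By \eqref{eq:weight}, $\pi_a'\le\beta_a'/(\theta\beta)=t+O(\varepsilon)$.

\emph{A dormant index $j$.}
If $w_j=0$, then $e_j$ is an eigenvector of $B$ with eigenvalue $\beta_j$ and weight zero.
Suppose that $w_j>0$.
On $I_j$ we have $|h|\ge1/C$ by separation, and therefore
\[
(\beta_j-\lambda)S(\lambda)=(\beta_j-\lambda)h_j(\lambda)-(A-1)w_j\lambda,
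\]
where $h_j=h+O(\varepsilon)$ is continuous and $|h_j|\ge1/(2C)$.
For a sufficiently large constant $C'$, the right-hand side has opposite signs at the points $\beta_j(1\pm C'w_j)\in I_j$.
It does not vanish at $\beta_j$.
Hence $B$ has an eigenvalue $\lambda=\beta_j'\ne\beta_j$ with $|\lambda-\beta_j|\le C'w_j\beta_j$.
The corresponding unit eigenvector $q$ is parallel to $(B_+-\lambda I)^{-1}v$, so \eqref{eq:v} gives
\[
\ip qe^2\le\frac{\ip qe^2}{\ip q{e_j}^2}
=\frac{(1-\theta)\beta}{(\beta-\lambda)^2}\cdot\frac{(\beta_j-\lambda)^2}{(1-1/A)w_j\beta_j}
\le\frac{Cw_j\beta\beta_j}{(\beta-\lambda)^2}.
\]
Since $|\beta-\lambda|\ge\max\{\beta,\beta_j\}/C$, formula \eqref{eq:weight} yields $\pi_j'\le C\pi_j\min\{1,\beta_j^2/\beta^2\}$.

\emph{The leading index.}
We have found $n-1$ eigenvalues in disjoint intervals.
By the determinant formula in \eqref{eq:rev1}, the remaining one is
\[
\beta_1'=\frac{\beta_1}A\cdot\frac{z\beta}{\beta_a'}\prod_{j\text{ dormant}}\frac{\beta_j}{\beta_j'}=\frac{\beta_1}A\bigl(1+O(\varepsilon)\bigr).
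\]
This completes the proof of \eqref{eq:E1} and \eqref{eq:E2}, and it shows that the eigenvalues are separated as claimed.

\emph{The step.}
We have $\|g_+\|^2\ge\ip p{e_1}^2=w_1\beta_1(1-t)m/A$.
Thus $\eta^2=\theta\beta m\le C\|g_+\|^2\beta/\beta_1$.
Finally, $\|g_+-g\|=|1-R(t,u_a)|\,\eta$, and $R(t,u_a)$ is bounded because $u_a^2\le\bar\pi$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:perturb}}
\begin{proof}
The matrix $PBP$ has the same eigenvalues as $B^{1/2}P^2B^{1/2}$, which lies between $(1-\delta)^2B$ and $(1+\delta)^2B$.
If both spectra are labeled in the same order, this gives $\ld(\hat\beta_j,\beta_j)\le C\delta$.
For small $\delta_0$, the $\hat\beta_j$ are therefore simple, and $\ld(\hat\beta_j,\beta_i)\ge\sigma/2$ for $i\ne j$.

Let $\hat e_j$ be a unit eigenvector of $PBP$ for $\hat\beta_j$, and put $h=P\hat e_j$.
Then $Bh=\hat\beta_jP^{-2}h$, so
\[
(\beta_i-\hat\beta_j)\ip h{e_i}=\hat\beta_j\ip{(P^{-2}-I)h}{e_i}.
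\]
The vector $w=B^{1/2}h/\hat\beta_j^{1/2}$ has norm one, and for $i\ne j$ we obtain
\[
|\ip w{e_i}|\le C\delta\,\frac{(\beta_i\hat\beta_j)^{1/2}}{|\beta_i-\hat\beta_j|}\le C'\delta.
\]
In particular, $\ip w{e_j}\ne0$ for small $\delta_0$.
Orient $\hat e_j$ so that $\ip w{e_j}>0$.
As $\hat\beta_j$ is simple, this choice is continuous in $P$, and $\|w-e_j\|\le C\delta$.
Since $\|Pg\|_{(PBP)^{-1}}=\|g\|_{B^{-1}}$, the amplitudes are
\[
\hat u_j=\frac{\ip{B^{-1/2}g}w}{\|B^{-1/2}g\|}
\qquad\text{and}\qquad
u_j=\frac{\ip{B^{-1/2}g}{e_j}}{\|B^{-1/2}g\|}.
\]
Hence $|\hat u_j-u_j|\le C\delta$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{albaali}
M.~Al-Baali.
Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions.
\emph{Comput. Optim. Appl.}, 9:191--203, 1998.

\bibitem{bn}
R.~H. Byrd and J.~Nocedal.
A tool for the analysis of quasi-Newton methods with application to unconstrained minimization.
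\emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.

\bibitem{bny}
R.~H. Byrd, J.~Nocedal, and Y.~Yuan.
Global convergence of a class of quasi-Newton methods on convex problems.
\emph{SIAM J. Numer. Anal.}, 24:1171--1190, 1987.

\bibitem{dai}
Y.-H. Dai.
Convergence properties of the BFGS algorithm.
\emph{SIAM J. Optim.}, 13:693--701, 2002.

\bibitem{dv}
J.~Demmel and K.~Veseli\'c.
Jacobi's method is more accurate than QR.
\emph{SIAM J. Matrix Anal. Appl.}, 13:1204--1245, 1992.

\bibitem{dw}
J.~E. Dennis and H.~Wolkowicz.
Sizing and least-change secant methods.
\emph{SIAM J. Numer. Anal.}, 30:1291--1314, 1993.

\bibitem{diao}
R.~Diao.
Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants.
arXiv:2609.09686, 2026.

\bibitem{fletcher}
R.~Fletcher.
A new approach to variable metric algorithms.
\emph{Comput. J.}, 13:317--322, 1970.

\bibitem{golub}
G.~H. Golub.
Some modified matrix eigenvalue problems.
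\emph{SIAM Rev.}, 15:318--334, 1973.

\bibitem{jjm}
Q.~Jin, R.~Jiang, and A.~Mokhtari.
Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search.
arXiv:2404.16731, 2024.

\bibitem{kleinmichel1}
H.~Kleinmichel.
Quasi-Newton-Verfahren vom Rang-Eins-Typ zur L\"osung unrestringierter Minimierungsprobleme, Teil~1.
\emph{Numer. Math.}, 38:219--228, 1981.

\bibitem{kleinmichel2}
H.~Kleinmichel.
Quasi-Newton-Verfahren vom Rang-Eins-Typ zur L\"osung unrestringierter Minimierungsprobleme, Teil~2.
\emph{Numer. Math.}, 38:229--244, 1981.

\bibitem{dfp}
B.~Liu, Z.~Wang, Z.~Wen, Y.~Yuan, and L.~Zhang.
On the nonconvergence of the DFP method.
arXiv:2608.21708, 2026.

\bibitem{ny}
J.~Nocedal and Y.~Yuan.
Analysis of a self-scaling quasi-Newton method.
\emph{Math. Program.}, 61:19--37, 1993.

\bibitem{oren}
S.~S. Oren and D.~G. Luenberger.
Self-scaling variable metric (SSVM) algorithms, Part~I.
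\emph{Management Sci.}, 20:845--862, 1974.

\bibitem{os}
M.~R. Osborne and L.~Sun.
A new approach to symmetric rank-one updating.
\emph{IMA J. Numer. Anal.}, 19:497--507, 1999.

\bibitem{powell71}
M.~J.~D. Powell.
On the convergence of the variable metric algorithm.
\emph{J. Inst. Math. Appl.}, 7:21--36, 1971.

\bibitem{powell76}
M.~J.~D. Powell.
Some global convergence properties of a variable metric algorithm for minimization without exact line searches.
In \emph{Nonlinear Programming}, SIAM--AMS Proceedings 9, pages 53--72, 1976.

\bibitem{spellucci}
P.~Spellucci.
A modified rank one update which converges Q-superlinearly.
\emph{Comput. Optim. Appl.}, 19:273--296, 2001.

\bibitem{source}
S.~vom Dahl, A.~De~Marchi, and C.~Kanzow.
Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization.
arXiv:2605.11627, 2026.

\bibitem{wolkowicz}
H.~Wolkowicz.
Measures for symmetric rank-one updates.
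\emph{Math. Oper. Res.}, 19:815--830, 1994.

\bibitem{yuan}
Y.~Yuan.
Convergence of DFP algorithm.
\emph{Sci. China Ser. A}, 38:1281--1294, 1995.

\end{thebibliography}
}

\end{document}
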